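# Certifiably Good Arms at Optimal Cost in Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of finding a good arm when arms are drawn from an unknown reservoir and observed only through noisy rewards. The task is to return, with probability $1-\delta$, an arm whose mean is within $\varepsilon$ of the top $\eta$-fraction of the reservoir. Known algorithms exceed the lower bound either by a factor $\ln(1/\eta)$ or by a term quadratic in $\ln(1/\delta)$. We close this gap: the optimal expected number of pulls is $\Theta(\ln(1/\delta)/(\eta\varepsilon^2))$. We also find the leading constant. For $\sigma$-sub-Gaussian rewards, the minimax cost is asymptotic to
$$2\sigma^2\left(1+\eta^{-1/2}\right)^2\varepsilon^{-2}\ln(1/\delta)$$
whenever $\varepsilon/\sigma\to0$ and at least one of $\eta,\delta$ tends to zero. Finally, for Bernoulli rewards and fixed $\eta,\varepsilon$, we identify the exact cost of each individual reservoir as $\delta\to0$, and attain it without knowing the reservoir.

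## 1 Introduction

Many selection tasks, such as choosing a controller, a crowd worker or a hyperparameter setting, offer far more options than can be tested. A standard model is the *infinite-armed bandit* [2]. Options, called arms, are drawn from an unknown *reservoir*, and each pull of an arm reveals a noisy reward. The best arm is out of reach, so the goal is an arm that competes with most of the reservoir.

Suppose that a randomised training procedure produces controllers, which we can test in simulation. We want a controller whose success rate is within one percentage point of the best 5% that the procedure can produce, and we want to be almost certain of this. Testing the chosen controller is not enough. We must also rule out a small group of much better controllers, using noisy tests of finitely many others.

Write $\eta$ for the fraction, $\varepsilon$ for the tolerance, $\delta$ for the error probability, and $L=\ln(1/\delta)$. For rewards in $[0,1]$, the bounds on the expected number of pulls are as follows.

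| Source | Expected pulls |
|---|---|
| Lower bound [5] | $\Omega\big(L/(\eta\varepsilon^2)\big)$ |
| Chaudhuri and Kalyanakrishnan [5]; Aziz et al. [1] | $O\big(L^2/(\eta\varepsilon^2)\big)$ |
| Chaudhuri and Kalyanakrishnan [6]; Ren et al. [18] | $O\big(L/(\eta\varepsilon^2)+L^2/\varepsilon^2\big)$ |
| Gong and Sellke [12] | $O\big(L\ln(1/\eta)/(\eta\varepsilon^2)\big)$ |
| **Theorem 1** | $\Theta\big(L/(\eta\varepsilon^2)\big)$ |
| **Theorem 2**, as $\varepsilon\to0$ and $\eta\delta\to0$ | $(1+o(1))\,(1+\eta^{-1/2})^2L/(2\varepsilon^2)$ |

The result of [12] left open whether the factor $\ln(1/\eta)$ is needed. In this paper, we show that it is not, and we go on to compute the optimal constant.

Our algorithm finds a candidate with constant confidence and then tries to certify it. The certificate combines a test of the candidate with short tests of many fresh arms. Each short test is unreliable, and rejects even a much better arm most of the time. High confidence comes from counting how many arms survive. We then balance the two parts so that, whatever makes the candidate bad, the product of their passing probabilities is at most $\delta$.

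We make three contributions: (1) an algorithm of optimal order in all three parameters; (2) matching upper and lower bounds on the leading constant; (3) a formula for the exact asymptotic cost of each Bernoulli reservoir, with one algorithm that attains it for all of them.

### 1.1 Related Work

For $K$ fixed arms, median elimination finds an $\varepsilon$-best arm with $O(KL/\varepsilon^2)$ pulls [9]. Hassidim et al. [13] reach $KL/(2\varepsilon^2)$ for large $K$ and small $\delta$, and prove this optimal among elimination algorithms. Our constant has the same form when $\eta=1/K\to0$. For fixed $\eta$ it is larger by the factor $(1+\sqrt\eta)^2$, and our lower bound covers all adaptive algorithms.

Exact instance-dependent costs as $\delta\to0$ are known for finitely many arms [8,11]. To our knowledge, no such result was known for quantile objectives with an unknown reservoir. Our proof reduces a fully adaptive algorithm to a stopping rule for one arm. Lee and Valiant [16] use a reduction of this kind to bound the cost of estimating a fraction of biased coins.

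We use several established techniques. Finding an answer cheaply and then verifying it is the scheme of Karnin [14]. One-sided random-walk tests are the usual way to search for a rare arm when the relevant means are known [4,15,17]. Certifying a quantile through a binomial tail, while allowing a few exceptional samples, is the sampling-and-discarding method [3]. Schnitzer et al. [19] extend it to samples that are observed only through fallible confidence statements, whose failures they count. Our reservoir test counts in the same way, with far weaker individual tests.

## 2 Preliminaries

A distribution with mean $\mu$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\lambda(X-\mu)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The average of $n$ samples then exceeds $\mu+z$, for $z\ge 0$, with probability at most $e^{-nz^2/(2\sigma^2)}$, and likewise for the lower tail. Distributions on $[0,1]$ are $\frac12$-sub-Gaussian.

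**Definition 1 (Reservoir).** A *reservoir* $R$ is a probability distribution over reward distributions, called *arms*. We consider three models: all arms are $\sigma$-sub-Gaussian; all arms are Gaussian with variance $\sigma^2$; or all arms are Bernoulli, in which case $\sigma=1/2$.

**Definition 2 (Algorithm).** At each step, an algorithm pulls an arm it already holds or a fresh arm drawn independently from $R$, and observes an independent reward from that arm. It may randomise and use all past observations. After an almost surely finite number $\tau$ of pulls, it returns an arm $I$, with mean $\mu_I$.

**Definition 3 (Correctness).** Let $q_\eta=\max\{x: R(\mu\ge x)\ge\eta\}$. An arm is *good* if its mean is at least $q_\eta-\varepsilon$, and *bad* otherwise. An algorithm is *$\delta$-correct* if it returns a bad arm with probability at most $\delta$, for every reservoir in the model.

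Throughout, $0<\eta\le1/2$, $0<\delta\le1/4$ and $0<\varepsilon\le\sigma/2$. We write
$$L=\ln\frac1\delta,\qquad H=\frac{2\sigma^2\,(1+\eta^{-1/2})^2}{\varepsilon^2}.$$
Note that $2\sigma^2/(\eta\varepsilon^2)\le H\le 6\sigma^2/(\eta\varepsilon^2)$. The letter $C$ denotes an absolute constant and $C_\kappa$ a constant depending only on $\kappa$. Both may change between occurrences.

## 3 Finding Certifiably Good Arms

This section presents our algorithms and results, which address the following problem.

> **Problem 1.** Determine $N(\eta,\varepsilon,\delta)=\inf\sup_R\mathbb E_R\,\tau$, where the infimum is over $\delta$-correct algorithms. Determine also the least achievable value of $\mathbb E_R\,\tau/L$ for an individual reservoir as $\delta\to0$.

Sections 3.1 and 3.2 describe our two subroutines. Section 3.3 treats the worst case, Section 3.4 treats individual reservoirs, and Section 3.5 gives extensions. Complete proofs are in Appendix A. In the procedures of Sections 3.1–3.3, rewards are rescaled so that $\sigma=1$.

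### 3.1 Selecting a Candidate

We need the guarantee of median elimination [9] for sub-Gaussian rewards. It follows from a knockout tournament in the style of [10].

**Lemma 1.** *Given $K$ arms, $\xi\in(0,1]$ and $\gamma\in(0,1/2]$, a procedure $\mathrm{Knockout}(\xi,\gamma)$ uses at most $CK\xi^{-2}\ln(1/\gamma)$ pulls and, with probability at least $1-\gamma$, returns an arm whose mean is within $\xi$ of the best of the $K$.*

For $\alpha\in(0,1)$ and $0<\xi'\le\xi\le1$, the procedure $\mathrm{Pilot}(\alpha,\xi,\xi',\gamma)$ draws $\lceil\ln(3/\gamma)/\alpha\rceil$ fresh arms and runs $\mathrm{Knockout}(\xi,\gamma/3)$ on them. It pulls the winner $I$ another $\lceil2\ln(6/\gamma)/\xi'^2\rceil$ times, and returns $I$ and the average $y$ of these last rewards.

**Lemma 2.** *For $\gamma\le 1/2$, Pilot uses at most $C\ln^2(1/\gamma)\,(\alpha^{-1}\xi^{-2}+\xi'^{-2})$ pulls. With probability at least $1-\gamma$ it* succeeds*, meaning that*
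$$|\mu_I-y|\le\xi'\qquad\text{and}\qquad R(\mu>y+2\xi)\le\alpha .$$

### 3.2 Screening the Reservoir

To detect an $\eta$-fraction of better arms by counting, we want a test with false positive rate below $\eta$. A test of fixed length pays a factor $\ln(1/\eta)$ for this on every arm. A sequential test pays it only on the few arms that look promising.

A *screen* has a level $\theta\in\mathbb R$ and parameters $h,u>0$ and $\alpha\in(0,3/4]$, with $hu\le1$. Let $D=\lceil8u^{-2}\ln(1/\alpha)\rceil$. The screen pulls a fresh arm, with rewards $X_1,X_2,\dots$, and tracks $S_t=\sum_{j\le t}(X_j-\theta)$. It rejects the arm as soon as $S_t\le-h$. An arm that has not been rejected after $D$ pulls *survives*.

**Lemma 3.** *(i) An arm with mean at least $\theta+v$, where $v\ge0$, survives with probability at least $1-e^{-2vh}$.*

*(ii) If $R(\mu>\theta-u)\le\alpha$, then a fresh arm survives with probability at most $2\alpha$, and its expected number of pulls is at most*
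$$M=\Lambda\,\frac hu+\alpha D,\qquad\text{where}\quad \Lambda=\Big(1+\frac{u^2}{hu}+\frac{2\sqrt u}{(hu)^{3/4}}\Big)^{4/3}.$$

We will take $hu$ to be a small constant. The bound in (i) and the cost in (ii) are then both nearly proportional to $h$, which makes the screen efficient per pull.

### 3.3 Certifying the Candidate at Optimal Cost

We split the tolerance as $\varepsilon=a+b$, with
$$b=\frac{\varepsilon}{1+\sqrt\eta},\qquad a=\sqrt\eta\,b .$$
This split satisfies $\varepsilon/2\le b\le\varepsilon$ and
$$H=\frac2{a^2}=\frac2{\eta b^2}=\frac2\varepsilon\Big(\frac1a+\frac1{\eta b}\Big).\tag{1}$$

**Algorithm Certify.** Fix a tuning parameter $\kappa\in(0,1/24]$. Set $\alpha=\kappa^4\eta$, $h=\kappa/b$ and $u=(\frac12-2\kappa)b$, and let $M$ be as in Lemma 3. In round $r=1,2,\dots$, let
$$\lambda=\frac{2(L+r\ln2)}{(1-12\kappa)\,\varepsilon}$$
and proceed as follows.

1. **Pilot.** Obtain $(I,y)$ from $\mathrm{Pilot}(\alpha,\kappa b,\kappa a,\kappa^2)$.
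2. **Candidate test.** Pull $I$ another $n_1=\lceil\lambda/a+2\ln(1/\kappa)/(\kappa a)^2\rceil$ times. The test passes if the average of these rewards is at least $y-2\kappa a$.
3. **Reservoir test.** Screen $m=\lceil\lambda/(2\eta h)\rceil$ fresh arms at level $\theta=y+b/2$, aborting if this would take more than $mM/\kappa$ pulls. The test passes if it is not aborted and at most $\kappa^2\lambda\varepsilon$ arms survive.
4. If both tests pass, return $I$. Otherwise start the next round.

**Theorem 1.** *In each of the three models, $HL/C\le N(\eta,\varepsilon,\delta)\le CHL$ for an absolute constant $C$. That is,*
$$N(\eta,\varepsilon,\delta)=\Theta\Big(\frac{\sigma^2\ln(1/\delta)}{\eta\,\varepsilon^2}\Big).$$
*The upper bound is attained by Certify with $\kappa=1/24$.*

*Proof (sketch).* If the candidate is bad, then $(y-\mu_I)+(q_\eta-y)>\varepsilon$. Ignoring terms of order $\kappa$, the two tests pass with probabilities at most $e^{-\lambda(y-\mu_I-a/2)}$ and $e^{-\lambda(q_\eta-y-b/2)}$ in the relevant range. The exponents have the same slope $\lambda$, so $y$ cancels from the product, which is at most $e^{-\lambda\varepsilon/2}$. Correctness therefore does not depend on the pilot. When the pilot succeeds, both tests are likely to pass, at a cost close to $\lambda/a+\lambda/(\eta b)$. By (1), this is close to $HL$. Appendices A.2 and A.3 give the complete proof. ∎

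Taking $\kappa$ small also gives the optimal constant when $\delta$ is small. When $\delta$ is fixed and $\eta$ is small, we use a variant that keeps the survivors as further candidates (Appendix A.2).

**Theorem 2.** *For every $\zeta>0$ there is $\zeta'>0$ such that, in each of the three models,*
$$(1-\zeta)\,HL\le N(\eta,\varepsilon,\delta)\le(1+\zeta)\,HL$$
*whenever $\varepsilon\le\zeta'\sigma$ and $\eta\delta\le\zeta'$.*

The lower bound uses a reservoir of identical arms. Every arm is then good, but the algorithm must exclude the possibility that its own arm is worse by $a$ while an $\eta$-fraction of arms is better by $b$. Roughly, a pull of its own arm supplies evidence $a^2/2$ against this, and any other pull supplies at most $\eta b^2/2$. Our split makes the two rates equal, so no allocation of pulls does better.

### 3.4 The Exact Cost of Each Reservoir

We now work in the Bernoulli model, without rescaling, and fix $\eta$ and $\varepsilon$. A reservoir is a distribution $F$ of means on $[0,1]$. Let $\mu^*$ be the largest point of its support. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version. Let $d(y,x)=\mathrm{kl}(y,x)$ if $y>x$, and $d(y,x)=0$ otherwise.

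**Definition 4 (Probe).** A *probe* of depth at most $J$ is a map $c:\{0,1\}^*\to[0,1]$ with $c(\emptyset)=1$ that vanishes on strings of length at least $J$. To run it, draw a fresh arm and, having seen the rewards $\omega$, pull again with probability $c(\omega)$. Under reservoir $F$, the final string has law $P_F^c$ and mean length $\ell_F(c)$.

A bad candidate with mean $x$ in a reservoir $G$ gives a pair in the set
$$\mathrm{Alt}=\{(x,G):\ 0\le x\le1-\varepsilon,\ \ G([x+\varepsilon,1])\ge\eta\}.$$

**Definition 5 (Characteristic Time).** $T^*(F)$ is the infimum of $s+t\,\ell_F(c)$ over all $s,t>0$ and all probes $c$ such that
$$s\,d(\mu^*,x)+t\,\mathrm{KL}(P_F^c\,\|\,P_G^c)\ge1\qquad\text{for all }(x,G)\in\mathrm{Alt}.\tag{2}$$

**Theorem 3.** *For every $F$ with $\mu^*>0$, every family of $\delta$-correct algorithms satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E_F\,\tau}{\ln(1/\delta)}\ge T^*(F).$$
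*There is a single family of $\delta$-correct algorithms for which this ratio converges to $T^*(F)$ for every such $F$.*

An optimal strategy thus takes about $sL$ samples from one nearly maximal arm and applies the same stopping rule to about $tL$ others. Interleaving arms during certification gives no first-order gain. Combining Theorem 3 with the bounds in Appendices A.2 and A.3 shows that
$$\sup_F T^*(F)\sim\frac{(1+\eta^{-1/2})^2}{2\varepsilon^2}\qquad(\varepsilon\to0),$$
and that a reservoir of fair coins is asymptotically the hardest.

### 3.5 Extensions and Limitations

**Finitely many arms.** Given $K$ arms, suppose we want one within $\varepsilon$ of the $k$-th best. Sampling arms uniformly with replacement simulates a reservoir in which $q_{k/K}$ is the $k$-th largest mean. Theorem 1 with $\eta=\min\{k/K,1/2\}$ gives $O(\sigma^2KL/(k\varepsilon^2))$ expected pulls. This removes the additive term of order $L^2/\varepsilon^2$ from the bound in [6].

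**Hard budgets.** Our bounds concern the expected number of pulls. This is necessary: under a deterministic budget, the dependence on $\delta$ is of order $L\ln^2L$ as $\delta\to0$ [12].

**Remaining cases.** When both $\eta$ and $\delta$ stay bounded away from zero, or when $\varepsilon/\sigma$ does, we determine the order of $N$ but not its constant. The convergence in Theorem 3 is pointwise in $F$, and we make no claim about the running time of that algorithm.

## 4 Conclusion

We have determined the optimal order of the fixed-confidence sample complexity of quantile-based arm selection, together with its leading constant. For Bernoulli rewards, we have also found the exact asymptotic cost of each reservoir. Natural next steps are to compute optimal probes efficiently and to extend Theorem 3 to other reward families.

## A Derivations and Proofs

We first analyse the subroutines, then prove the worst-case bounds, and finally treat individual reservoirs. In A.1–A.3 we take $\sigma=1$, so $\varepsilon\le1/2$. Bernoulli rewards are rescaled to $\pm1$.

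### A.1 Selection and Screening

*Proof of Lemma 1.* In stage $j=1,2,\dots$, pair up the remaining arms, with at most one arm advancing unpaired. Let $\xi_j=\xi/(j(j+1))$. Pull each paired arm $m_j=\lceil4\xi_j^{-2}\ln(2^j/\gamma)\rceil$ times and keep the one with the larger average in this stage.

The best remaining arm loses to an arm worse by more than $\xi_j$ with probability at most $e^{-m_j\xi_j^2/4}\le\gamma2^{-j}$. Since $\sum_j\xi_j=\xi$, the guarantee follows. If stage $j$ takes place, it involves $\lceil K2^{1-j}\rceil\le K2^{2-j}$ arms. Finally, $\sum_jK2^{2-j}m_j\le CK\xi^{-2}\ln(1/\gamma)$. ∎

*Proof of Lemma 2.* Each of the following fails with probability at most $\gamma/3$: some drawn arm has mean at least $q_\alpha$; the winner is within $\xi$ of the best drawn arm; and $|\mu_I-y|\le\xi'$. When all three hold, $q_\alpha\le\mu_I+\xi\le y+2\xi$. Maximality of $q_\alpha$ gives $R(\mu>q_\alpha)\le\alpha$. The cost follows from Lemma 1. ∎

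*Proof of Lemma 3.* (i) We have $\mathbb Ee^{-2v(X-\theta)}\le e^{-2v(\mu-\theta)+2v^2}\le1$. Hence $e^{-2vS_t}$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it reaches $e^{2vh}$ with probability at most $e^{-2vh}$.

(ii) Arms with $\mu>\theta-u$ contribute at most $\alpha$ to the survival probability and at most $\alpha D$ to the expected cost. Fix an arm with $g=\theta-\mu\ge u$. Since $4\ln(1/\alpha)\ge1\ge hu$, we have $Du\ge2h$. The arm therefore survives with probability at most
$$\mathbb P(S_D>-h)\le e^{-Du^2/8}\le\alpha .$$

Let $T$ be its number of pulls, let $n=\mathbb ET\ge1$, and let $Y_j=\mu-X_j$. Integrating the tail bound gives $\mathbb EY_j^4\le16$. By Wald's identity,
$$\mathbb E|Y_T|\le\Big(\mathbb E\sum_{j\le T}Y_j^4\Big)^{1/4}\le2n^{1/4}.$$
Since $S_{T-1}>-h$, we have $-S_T\le h+g+Y_T$. Wald's identity also gives $\mathbb E[-S_T]=gn$. Thus
$$u(n-1)\le g(n-1)\le h+2n^{1/4}.$$
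With $z=nu/h$, this reads
$$z\le1+\frac{u^2}{hu}+\frac{2\sqrt u}{(hu)^{3/4}}\,z^{1/4}.$$
If $z\ge1$, dividing by $z^{1/4}$ gives $z\le\Lambda$. If $z<1$, this bound is immediate. ∎

### A.2 Upper Bounds in Theorems 1 and 2

**Lemma 4.** *Certify is $\delta$-correct, and for every reservoir*
$$\mathbb E\tau\le(1+C\kappa+C_\kappa\sqrt\varepsilon)\,HL+C_\kappa H .$$

*Proof.* **Correctness.** Fix a round $r$. Condition on the history up to the end of its pilot and on the reward distribution of $I$. The two tests are then independent. Suppose that $I$ is bad, and define
$$z=y-2\kappa a-\mu_I,\qquad v=\min\{\varepsilon,\ (q_\eta-y-b/2)_+\}.$$
Since $q_\eta-\mu_I>\varepsilon=a+b$,
$$(z-a/2)_++v\ \ge\ \varepsilon/2-2\kappa\varepsilon .\tag{3}$$

We have $z_+^2/2\ge a(z-a/2)_+$ and $n_1\ge\lambda/a$. So the candidate test passes with probability at most
$$e^{-n_1z_+^2/2}\le e^{-\lambda(z-a/2)_+}.$$

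Let $S$ be the number of survivors if all $m$ screens are run to completion. It is binomial with parameters $m$ and $p$. Since $vh\le2\kappa$, Lemma 3(i) gives
$$p\ge\eta(1-e^{-2vh})\ge2\eta vh(1-2\kappa).$$
Hence $mp\ge(1-2\kappa)\lambda v$. With $k=\kappa^2\lambda\varepsilon$, the reservoir test passes with probability at most
$$\mathbb P(S\le k)\le\kappa^{-k}\,\mathbb E\kappa^S\le e^{k\ln(1/\kappa)-(1-\kappa)mp}\le e^{-\lambda(v-4\kappa\varepsilon)}.$$
The last step uses $\kappa\ln(1/\kappa)\le1$ and $v\le\varepsilon$.

By (3), both tests pass with probability at most $e^{-\lambda\varepsilon(1/2-6\kappa)}=\delta2^{-r}$. Summing over $r$ bounds the error probability by $\delta$.

**Termination.** The pilot fails with probability at most $\kappa^2$. Suppose it succeeds. Then $\mu_I\ge y-\kappa a$, and Lemma 3(ii) applies because $\theta-u=y+2\kappa b$. The round can fail in three ways.

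- The candidate test fails with probability at most $e^{-n_1\kappa^2a^2/2}\le\kappa$.
- The reservoir test is aborted with probability at most $\kappa$, by Markov's inequality.
- Since $\lambda\varepsilon\ge2$, we have $m\le\lambda\varepsilon/(\eta\kappa)$. Hence $\mathbb P(S>k)\le2\alpha m/k\le2\kappa$.

Rounds use fresh arms and rewards, so round $r$ is reached with probability at most $(5\kappa)^{r-1}$.

**Cost.** By Lemma 2 and (1), the pilot costs at most $C_\kappa H$. Also $n_1\le\lambda/a+C_\kappa H$. The reservoir test has expected cost at most $mM+\kappa^2\cdot mM/\kappa=(1+\kappa)mM$.

To bound $M$, note that $5\kappa/12\le hu\le\kappa/2$ and $u\le\varepsilon$. This gives $\Lambda\le1+C_\kappa\sqrt\varepsilon$. Moreover,
$$\alpha D\le\frac{9\alpha\ln(1/\alpha)}{u^2}\le\frac{9\sqrt\alpha}{u^2}\le\frac{9\kappa^2}{u^2}\le22\kappa\,\frac hu,
\qquad
m\,\frac hu\le\frac{\lambda}{(1-4\kappa)\eta b}+H .$$
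By (1), the expected cost of round $r$, given that it is reached, is at most
$$(1+C\kappa+C_\kappa\sqrt\varepsilon)\,H\,(L+r\ln2)+C_\kappa H .$$
Multiplying by $(5\kappa)^{r-1}$ and summing over $r$ proves the claim. ∎

Since $L\ge\ln4$, Lemma 4 with $\kappa=1/24$ gives the upper bound in Theorem 1. For fixed $\delta$, the term $C_\kappa H$ is too large for Theorem 2, so we use a cheaper pilot.

**Algorithm Harvest.** Fix $\kappa\in(0,1/24]$. Set $\alpha=\sqrt\eta$, $h=\kappa/\varepsilon$, $u=(\frac12-2\kappa)\varepsilon$ and $L'=L-\ln(1-2\kappa)$.

1. Obtain $(I,y)$ from $\mathrm{Pilot}(\alpha,\kappa\varepsilon,\kappa\varepsilon,\kappa\delta\eta)$.
2. Screen $m=\lceil L'/(2\eta uh(1-\kappa))\rceil$ fresh arms at level $\theta=y+\varepsilon/2$.
3. Return the winner of $\mathrm{Knockout}(\kappa\varepsilon,\kappa\delta)$, run with new pulls on $I$ and the survivors.

**Lemma 5.** *Harvest is $\delta$-correct. For $\delta\ge\delta_0>0$ and every reservoir,*
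$$\mathbb E\tau\le(1+C\kappa+C_\kappa\sqrt\varepsilon)\,HL+C_{\kappa,\delta_0}\,H\sqrt\eta\,\ln^2(1/\eta).$$

*Proof.* The pilot and the final knockout each fail with probability at most $\kappa\delta$. Suppose the pilot succeeds. If $\mu_I\ge q_\eta-(1-\kappa)\varepsilon$, a successful knockout returns a good arm.

Otherwise, $q_\eta\ge y+(1-2\kappa)\varepsilon=\theta+u$. By Lemma 3(i), each screen then yields a survivor of mean at least $q_\eta$ with probability at least
$$\eta(1-e^{-2uh})\ge2\eta uh(1-\kappa).$$
There is no such survivor with probability at most $e^{-L'}=(1-2\kappa)\delta$. If there is one, a successful knockout again returns a good arm. The total error probability is at most $\delta$.

For the cost, let implied constants depend on $\kappa$ and $\delta_0$. We have $m=O(1/\eta)$ and $D=O(\varepsilon^{-2}\ln(1/\eta))$. The pilot costs $O(\varepsilon^{-2}\eta^{-1/2}\ln^2(1/\eta))$. It fails with probability at most $\eta$, in which case the remaining steps cost $O(\varepsilon^{-2}\eta^{-1}\ln(1/\eta))$.

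If it succeeds, Lemmas 1 and 3(ii) bound the expected cost of the remaining steps by
$$m\Lambda\,\frac hu+m\sqrt\eta\,D+O\big((1+m\sqrt\eta)\,\varepsilon^{-2}\big).$$
The first term is at most $(1+C\kappa+C_\kappa\sqrt\varepsilon)\,2L/(\eta\varepsilon^2)+O(\varepsilon^{-2})$. All other contributions to $\mathbb E\tau$ total $O(\varepsilon^{-2}\eta^{-1/2}\ln^2(1/\eta))$. The claim follows from $2/(\eta\varepsilon^2)\le H$. ∎

Given $\zeta$, first choose $\kappa$ small, and then take $\varepsilon$ small. Lemma 4 gives $N\le(1+\zeta)HL$ for all $\delta$ below some $\delta_0$. For $\delta\ge\delta_0$, Lemma 5 gives the same bound for all $\eta$ below some $\eta_0$. One of the two cases applies whenever $\eta\delta\le\eta_0\delta_0$. This proves the upper bound in Theorem 2.

### A.3 Lower Bounds in Theorems 1 and 2

It suffices to treat the Gaussian and Bernoulli models. Let $\nu_x$ be the arm with mean $x$. In both models,
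$$\ln\frac{d\nu_x}{d\nu_0}(X)=g(x)X-k(x).$$
For Gaussian rewards, $g(x)=x$ and $k(x)=x^2/2$. For $\pm1$ rewards, $g(x)=\operatorname{artanh}x$ and $k(x)=-\frac12\ln(1-x^2)$. In either case $g$ is odd, $k$ is even, and
$$|g(x)|\le2|x|,\qquad k(x)\le(1+\varepsilon^2)\,x^2/2\qquad\text{for }|x|\le\varepsilon.\tag{4}$$

**Lemma 6.** *Suppose a $\delta$-correct algorithm has $n=\mathbb E_0\tau<\infty$ when every arm is $\nu_0$. Let $a_0,b_0\ge0$ with $a_0+b_0=\varepsilon$, and let $0<\rho\le1-\eta$. Then*
$$L\le\ln\frac1\rho+\frac{(1+\varepsilon^2)\,n}2\max\{a_0^2,\ \eta b_0^2+\rho a_0^2\}+2(a_0+\eta b_0)\sqrt n .$$

*Proof.* Take $b_1$ slightly larger than $b_0$. Consider the reservoir whose arms are *high* (mean $b_1$) with probability $\eta$, *low* (mean $-a_0$) with probability $\rho$, and have mean 0 otherwise. Here $q_\eta=b_1$, so low arms are bad.

Let $N_i$ and $W_i$ be the number of pulls and the reward sum of arm $i$ at time $\tau$. Put $Z_i(x)=e^{g(x)W_i-k(x)N_i}$. Given the past, the algorithm makes its choices with the same probabilities under both reservoirs. Changing measure on each event $\{\tau=t\}$ therefore gives
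$$\delta\ge\mathbb P(I\text{ is low})=\mathbb E_0\Big[\rho\,Z_I(-a_0)\prod_{i\ne I}\big(\eta Z_i(b_1)+\rho Z_i(-a_0)+1-\eta-\rho\big)\Big].$$

By the weighted AM–GM inequality, the $i$-th factor of the product is at least $Z_i(b_1)^\eta Z_i(-a_0)^\rho$. Write $\bar g=\eta g(b_1)-\rho g(a_0)$ and $\bar k=\eta k(b_1)+\rho k(a_0)$. The logarithm of the integrand is at least
$$\ln\rho+\bar g\sum_iW_i-\big(g(a_0)+\bar g\big)W_I-\tau\max\{k(a_0),\bar k\}.$$

Wald's identity gives $\mathbb E_0\sum_iW_i=0$. The index $I$ depends on the data, so $W_I$ needs a separate bound. The sum of the squared reward sums of all arms, minus the elapsed time, is a martingale. Optional stopping and Fatou's lemma give
$$\mathbb E_0|W_I|\le\Big(\mathbb E_0\sum_iW_i^2\Big)^{1/2}\le\sqrt n .\tag{5}$$
Also $0\le g(a_0)+\bar g\le g(a_0)+\eta g(b_1)$. Apply Jensen's inequality, let $b_1\downarrow b_0$, and use (4). ∎

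We apply the lemma twice. There is nothing to prove if $n=\infty$.

**Small $\delta$.** Take $(a_0,b_0)=(a,b)$ and $\rho=1/(2L)$. Put $z=n/H=na^2/2$. Since $\eta b^2=a^2$ and $\eta b\le a$,
$$L\le\ln(2L)+(1+\varepsilon^2)\Big(1+\frac1{2L}\Big)z+4\sqrt{2z}.$$
If $z\le L$, this implies $L\le z+\varepsilon^2L+C\sqrt L$. In all cases, therefore,
$$n\ge\big(1-\varepsilon^2-C/\sqrt L\big)\,HL.\tag{6}$$

**Small $\eta$.** Take $(a_0,b_0)=(0,\varepsilon)$ and $\rho=1-\eta$. Put $z=n\eta\varepsilon^2/2$, so that $n=Hz/(1+\sqrt\eta)^2$. Then
$$L\le-\ln(1-\eta)+(1+\varepsilon^2)z+2\sqrt{2\eta z}.\tag{7}$$
Using $L\ge1$ and arguing as before,
$$n\ge\big(1-\varepsilon^2-C\sqrt\eta\big)\,HL.\tag{8}$$

Bounds (6) and (8) prove the lower bound in Theorem 2. For Theorem 1, note that $-\ln(1-\eta)\le\ln2\le L/2$. So (7) gives $L/2\le2z+2\sqrt z$. Since $L\ge1$, this forces $z\ge L/64$, and hence $n\ge HL/192$. ∎

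### A.4 Derivation of Theorem 3

We return to rewards in $\{0,1\}$. For a string $\omega$ with $j$ ones, let
$$p_G(\omega)=\int\mu^j(1-\mu)^{|\omega|-j}\,dG(\mu).$$
Then $P_G^c(\omega)$ equals $p_G(\omega)$ times a factor that depends only on $c$ and $\omega$.

We give reservoirs the weak topology. The map $G\mapsto P_G^c$ is continuous. The set $\mathrm{Alt}$ is closed by the portmanteau theorem, and hence compact. Both $d$ and $\mathrm{KL}$ are jointly lower semicontinuous.

#### Lower bound

Suppose that $\mathbb E_F\tau/L\to T<\infty$ along a sequence $\delta\to0$. We show that $T^*(F)\le T$.

**Step 1: extracting a probe.** Let $Lw_\delta(\omega)$ be the expected number of pulls made on arms whose previous rewards are exactly $\omega$. Then $\sum_\omega w_\delta(\omega)=\mathbb E_F\tau/L$. Strings with $p_F(\omega)=0$ have weight zero and are omitted from all sums.

Given the observed past, a pull of an arm with history $\omega$ returns $z\in\{0,1\}$ with probability $p_F(\omega z)/p_F(\omega)$. Hence
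$$\frac{w_\delta(\omega z)}{p_F(\omega z)}\le\frac{w_\delta(\omega)}{p_F(\omega)}\le w_\delta(\emptyset).\tag{9}$$
Pass to a subsequence along which $w_\delta(\omega)\to w(\omega)$ for every $\omega$. Set
$$t=w(\emptyset),\qquad s=T-\sum_\omega w(\omega).$$
Fatou's lemma gives $s\ge0$.

Define $c(\emptyset)=1$ and
$$c(\omega z)=\frac{w(\omega z)/p_F(\omega z)}{w(\omega)/p_F(\omega)},$$
with value 0 where the expression is undefined. These values lie in $[0,1]$ by (9). Let $c_J$ be the probe obtained by setting $c$ to zero on strings of length at least $J$. For $|\omega|<J$, induction shows that $w(\omega)$ is $t$ times the probability that $c_J$ sees $\omega$ and continues. Thus
$$t\,\ell_F(c_J)=\sum_{|\omega|<J}w(\omega).\tag{10}$$
The divergence $\mathrm{KL}(P_F^{c_J}\|P_G^{c_J})$ is nondecreasing in $J$, by data processing. Let $K(G)$ be $t$ times its limit, with $K=0$ if $t=0$.

**Step 2: changing measure.** We claim that
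$$s\,d(\mu^*,x)+K(G)\ge1\qquad\text{for all }(x,G)\in\mathrm{Alt}\text{ with }x>0.\tag{11}$$

Fix such a pair, a point $x'\in(0,x)$, and $\rho,\zeta\in(0,1)$. By compactness of $[0,x']$, there is a finite set $\Gamma\subset(0,x']$ containing $x'$ such that
$$\min_{z\in\Gamma}\mathrm{kl}(y,z)\le d(y,x')+\zeta\qquad\text{for all }y\in[0,1].$$
Let $G'$ be the mixture with weight $1-\rho$ on $G$, weight $2\rho/3$ on the point 1, weight $\rho/6$ on $F$, and weight $\rho/6$ spread uniformly on $\Gamma$. Since $\eta\le1/2$, we have $G'([x+\varepsilon,1])\ge\eta$. So every arm with mean at most $x'$ is bad for $G'$.

Let $U_i$ be the final reward string of arm $i$. Let $\pi$ be the posterior probability under $G'$, given $U_I$, that $\mu_I\le x'$. Correctness for $G'$ gives
$$\delta\ge\mathbb E_F\Big[\pi\prod_i\frac{p_{G'}(U_i)}{p_F(U_i)}\Big].$$
By Jensen's inequality and the chain rule for relative entropy,
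$$1\le\sum_\omega w_\delta(\omega)\Delta(\omega)+\frac1L\,\mathbb E_F\ln\frac1\pi,
\qquad
\Delta(\omega)=\mathrm{kl}\Big(\frac{p_F(\omega1)}{p_F(\omega)},\frac{p_{G'}(\omega1)}{p_{G'}(\omega)}\Big).\tag{12}$$

Consider the first term. The sum $\sum_{|\omega|<J}p_F(\omega)\Delta(\omega)$ is the divergence between the laws of the first $J$ rewards of one arm under $F$ and under $G'$. It is at most $\ln(6/\rho)$, because $G'\ge(\rho/6)F$. By (9), $w_\delta(\omega)\le w_\delta(\emptyset)p_F(\omega)$, and $w_\delta(\emptyset)$ is bounded. The first term is therefore finite, and dominated convergence and the chain rule give
$$\sum_\omega w_\delta(\omega)\Delta(\omega)\to\sum_\omega w(\omega)\Delta(\omega)=K(G')\le K(G)+t\ln\frac1{1-\rho}.$$
The last inequality holds because $G'\ge(1-\rho)G$.

For the second term, let $N_I$ and $\hat\mu$ be the length and the average of $U_I$, with $\hat\mu=0$ if $N_I=0$. The likelihood of a mean $\mu$ is proportional to $e^{-N_I\mathrm{kl}(\hat\mu,\mu)}$, which is at most 1. Keeping only the best point of $\Gamma$ in the numerator of the posterior gives
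$$\ln\frac1\pi\le\ln\frac{6|\Gamma|}\rho+N_I\big(d(\hat\mu,x')+\zeta\big).$$
The function $d(\cdot,x')$ is continuous and nondecreasing on $[0,1]$. So there is $B$, independent of $\delta$, such that
$$d(y,x')\le d(\mu^*,x')+\zeta+B\,(y-\mu^*)_+\qquad\text{for all }y\in[0,1].$$

Let $W_i$ be the sum of the rewards of arm $i$, each centred at its true mean. Since $\mu_I\le\mu^*$, we have $N_I(\hat\mu-\mu^*)_+\le|W_I|$. The argument for (5), applied conditionally on the means, gives $\mathbb E_F|W_I|\le\sqrt{\mathbb E_F\tau}=o(L)$.

For every $J$, we also have $\mathbb E_FN_I\le J+L\sum_{|\omega|\ge J}w_\delta(\omega)$. Letting $\delta\to0$ and then $J\to\infty$ gives $\limsup\mathbb E_FN_I/L\le s$. Substituting these bounds into (12),
$$1\le K(G)+t\ln\frac1{1-\rho}+s\big(d(\mu^*,x')+2\zeta\big).$$
Letting $\rho,\zeta\to0$ and $x'\uparrow x$ proves (11).

**Step 3: passing to finite depth.** Fix $\zeta\in(0,1)$. The functions
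$$\phi_J(x,G)=(s+\zeta)\,d(\mu^*,x)+(t+\zeta)\,\mathrm{KL}(P_F^{c_J}\|P_G^{c_J})$$
are lower semicontinuous on $\mathrm{Alt}$ and nondecreasing in $J$. Their limit is at least 1 everywhere. This follows from (11) when $x>0$, and from $d(\mu^*,0)=\infty$ when $x=0$.

The increasing open sets $\{\phi_J>1-\zeta\}$ therefore cover the compact set $\mathrm{Alt}$, so one of them equals it. For that $J$, the triple $\big(\frac{s+\zeta}{1-\zeta},\frac{t+\zeta}{1-\zeta},c_J\big)$ satisfies (2). By (10),
$$T^*(F)\le\frac{T+\zeta+\zeta\,\ell_F(c_J)}{1-\zeta}.$$
Here $\ell_F(c_J)\le T/t$ if $t>0$, and $\ell_F(c_J)=1$ if $t=0$. Letting $\zeta\to0$ gives $T^*(F)\le T$. ∎

#### Upper bound

By Theorem 1 and the lower bound just proved, there is $T_0=CH$ such that $T^*(F)\le T_0$ for every $F$ with $\mu^*>0$. If $L<100$, run Certify. Otherwise put $J=\lceil\ln\ln L\rceil$, $\xi=L^{-1/10}$ and $L'=\ln(2/\delta)$, and proceed as follows.

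1. Pull each of $J$ fresh arms $\lceil\sqrt L\rceil$ times. Let $I$ have the largest average $\hat\mu$, and put $y=(\hat\mu-2\xi)_+$.
2. Pull each of $\lceil\sqrt L\rceil$ fresh arms $J$ times, and let $\hat p$ be the empirical law of their reward strings. For a probe $c$ of depth at most $J$, let $\hat P^c$ be its output law when it reads a string drawn from $\hat p$, and let $\hat\ell(c)$ be the mean output length. Let $\mathcal B_c$ be the set of laws on the possible outputs of $c$ at $\ell_1$-distance at most $2\xi$ from $\hat P^c$.
3. Call $(s,t,c)$ *safe* if $s,t\in[1/J,J]$, the depth of $c$ is at most $J$, and
$$s\,d(y,x)+t\,\mathrm{KL}(Q\|P_G^c)\ge1\qquad\text{for all }Q\in\mathcal B_c,\ (x,G)\in\mathrm{Alt}.$$
Choose a safe triple that minimises $s+t\hat\ell(c)$ to within $1/J$.
4. Pull $I$ another $\lceil sL'\rceil$ times and run $c$ on $\lceil tL'\rceil$ fresh arms. Return $I$ if its new average is at least $y$ and the empirical law of the probe outputs lies in $\mathcal B_c$.

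If there is no safe triple, if step 4 would exceed $(T_0+1)L$ pulls, or if it does not return $I$, fall back on Certify with error probability $\delta/2$ and $\kappa=1/24$.

**Correctness.** We use the following form of Sanov's bound [7]. For a closed convex set $\mathcal B$ of laws on a finite alphabet, the empirical law of $m$ independent samples from $P$ lies in $\mathcal B$ with probability at most $\exp(-m\min_{Q\in\mathcal B}\mathrm{KL}(Q\|P))$.

Let $G$ be the true reservoir. Condition on steps 1–3 and on $\mu_I=x$. If $I$ is bad, then $(x,G)\in\mathrm{Alt}$. The two tests in step 4 are independent, and Sanov's bound applies to each. Both pass with probability at most
$$\exp\Big(-L'\Big[s\,d(y,x)+t\min_{Q\in\mathcal B_c}\mathrm{KL}(Q\|P_G^c)\Big]\Big)\le e^{-L'}=\frac\delta2 .$$
The fallback adds at most $\delta/2$.

**Cost.** Let the true reservoir be $F$, with $\mu^*>0$, and let $\delta\to0$. Steps 1 and 2 use $O(J\sqrt L)=o(L)$ pulls.

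With probability tending to one, all averages in step 1 are within $\xi$ of their means. Since $J\to\infty$, the largest of these $J$ means tends to $\mu^*$ in probability. Hence $y\to\mu^*$ in probability, and $y\le\mu_I-\xi$ with probability tending to one.

An empirical law of $m$ samples on $A$ symbols has expected $\ell_1$-error at most $\sqrt{A/m}$. Since $2^J=L^{o(1)}$, the error of $\hat p$ is at most $\xi$ with probability tending to one. On that event, data processing gives $\|\hat P^c-P_F^c\|_1\le\xi$ for all probes of depth at most $J$ simultaneously.

Fix a triple $(s,t,c)$ satisfying (2), and fix $\zeta>0$. Since $\mathrm{Alt}$ is compact, the function
$$(y,Q)\mapsto\min_{(x,G)\in\mathrm{Alt}}\big[s\,d(y,x)+t\,\mathrm{KL}(Q\|P_G^c)\big]$$
is lower semicontinuous. It is at least 1 at $(\mu^*,P_F^c)$, so it exceeds $1/(1+\zeta)$ in a neighbourhood of that point. Thus $((1+\zeta)s,(1+\zeta)t,c)$ is safe with probability tending to one. It follows that the triple chosen in step 3 satisfies $s+t\hat\ell(c)\le T^*(F)+o_P(1)$.

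Each test in step 4 uses at least $L/J$ samples. With probability tending to one, the new average is within $\xi$ of $\mu_I$, and the empirical law of the probe outputs is within $\xi$ of $P_F^c$. Both tests then pass, and the number of pulls in step 4 is at most
$$L'\big(s+t\hat\ell(c)+2\xi J^2\big)+J+1\le\big(T^*(F)+o_P(1)\big)L .$$
This is below the cap with probability tending to one.

Step 4 never uses more than $(T_0+1)L$ pulls, so its expected cost is at most $(T^*(F)+o(1))L$. The fallback is used with probability $o(1)$ and has conditional expected cost $O(L)$. Hence $\limsup_{\delta\to0}\mathbb E_F\tau/L\le T^*(F)$, which with the lower bound proves Theorem 3. ∎
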